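# Hidden Variables in Common Derivations: Their Power and Their Exact Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal effect can have the same identification formula in several candidate graphs although no single do-calculus derivation holds in all of them. The known separation concerns derivations that mention only observed variables. We ask what changes if a derivation may pass through hidden variables that disappear from its final formula. For one graph this identifies nothing new, but for a collection it does. We prove that exactly $2\,\mathrm{Fub}(n)\sim n!/(\ln 2)^{n+1}$ derivations on observed variables are needed to establish the adjustment formula with $n$ covariates in all graphs where it is valid, where $\mathrm{Fub}(n)$ counts ordered set partitions. With hidden variables, one derivation suffices. We then characterize what the rules shared by a collection entail under the best choice of hidden variables: exactly the identities valid in all *orthogonal products* of its models. As an application, two graphs on four vertices share the napkin formula, yet have no common derivation of any formula, whatever hidden variables are added.

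## 1 Introduction

An analyst who cannot choose between several causal diagrams needs an identification formula that is correct in all of them. A natural certificate is one do-calculus derivation whose steps are valid in every diagram. Hyttinen et al. (2015) search for such derivations, and Jaber et al. (2022) show that they suffice for Markov equivalence classes. Yvernes et al. (2026) prove that they do not suffice in general. The graphs $Z\leftarrow X\to Y$ and $X\leftarrow Z\to Y$ share the adjustment set $\{Z\}$, but have no common derivation of $P(y\mid do(x))$.

Their proof enumerates the rules on the three observed variables. However, do-calculus also applies to variables that nobody measures, such as a mediator on an edge. These are harmless as long as they are summed out at the end. In a single graph they identify nothing new, since do-calculus on the observed variables is complete (Shpitser & Pearl, 2006). For collections, no such argument is available. *Do hidden variables create new common derivations, and if so, how far do they go?*

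Several earlier works are close to this question. Shpitser et al. (2010) justify adjustment in one graph by enlarging that graph with unobserved vertices. Pearl & Paz (2014) study the independences that allow one adjustment set to replace another. Our Proposition 2 combines these two ideas and applies them across a collection. Freni et al. (2026) verify a formula in a given graph, and Tikka (2026) transfers a derivation to a new graph. Tikka's new graph may have extra hidden vertices, but the derivation does not mention them. Väänänen et al. (2026) expand edges by variables that are then measured. Kivva et al. (2026) show that do-calculus is incomplete when the inputs are several marginals, whereas our input is the full observational distribution.

Our contributions are the following.

- We determine the exact number of derivations that the adjustment formula requires. It is $2,6,26,150,1082,\dots$ without hidden variables, and $1$ with them (Theorem 1 and Proposition 2).
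- We show that one canonical choice of hidden variables entails as much as any other, and we characterize what it entails (Theorem 2).
- We strengthen the separation of Yvernes et al. (2026) to one that no hidden variables can remove (Theorem 3).

Section 2 fixes notation and Section 3 defines derivations with hidden variables. Section 4 states the main results, Section 5 discusses them, and Section 6 concludes. Complete proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Graphs, Rules and Systems

**Graphs.** Causal diagrams are acyclic directed mixed graphs (ADMGs) on a finite set $\mathcal V$ of observed variables. Every vertex is its own descendant. A path is *active* given $\mathbf C$ if its non-colliders are outside $\mathbf C$ and each collider has a descendant in $\mathbf C$. A walk, which may repeat vertices, is *$\mathbf C$-open* if its non-colliders are outside $\mathbf C$ and its colliders are in $\mathbf C$. Both notions define the same d-separation relation $\perp$. A path or walk from $\mathbf X$ is *proper* if it meets $\mathbf X$ only at its start.

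**Rules.** Give each vertex $A$ an extra parent $F_A$. For disjoint sets $\mathbf S,\mathbf T,\mathbf C,\mathbf D$, the rules of do-calculus take the following form (Pearl, 2009; Dawid, 2002), where separation is read after deleting $\mathbf D$:

$$
\begin{array}{lll}
\mathcal R1:& P(\mathbf s\mid do(\mathbf d),\mathbf t,\mathbf c)=P(\mathbf s\mid do(\mathbf d),\mathbf c)&\text{if }\mathbf S\perp\mathbf T\mid\mathbf C,\\
\mathcal R2:& P(\mathbf s\mid do(\mathbf d,\mathbf t),\mathbf c)=P(\mathbf s\mid do(\mathbf d),\mathbf t,\mathbf c)&\text{if }\mathbf S\perp F_{\mathbf T}\mid\mathbf T,\mathbf C,\\
\mathcal R3:& P(\mathbf s\mid do(\mathbf d,\mathbf t),\mathbf c)=P(\mathbf s\mid do(\mathbf d),\mathbf c)&\text{if }\mathbf S\perp F_{\mathbf T}\mid\mathbf C.
\end{array}
$$

A *rule* is one such equality, required for all values. It *holds in* a graph if its condition is met there, and it is *common* to a collection if it holds in every member. A *derivation* is a finite sequence of rules and standard probability manipulations. It holds in a graph if all its rules do.

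**Models.** All variables, including exogenous ones, take finitely many values. Structural causal models (SCMs) have strictly positive observational distributions. A *system* assigns to each intervention $do(\mathbf d)$ a strictly positive distribution of the remaining variables, with no relation assumed between interventions. A *network* on a DAG is a family of strictly positive kernels $P(a\mid\mathrm{pa}(A))$. By truncated factorization it defines a system, which satisfies every rule that holds in the DAG.

**Formulas.** A *formula* $\phi$ for a query $Q=P(\mathbf y\mid do(\mathbf x),\mathbf z)$ is a continuous function of the positive observational distribution on $\mathcal V$. A set of rules *entails* $Q=\phi$ if every system satisfying the rules satisfies this identity. Probability manipulations are valid in every system, so the rules of a derivation entail its conclusion. Our impossibility results use nothing else about derivations.

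### 2.2 Identifiability in a Collection

Let $\mathcal C=\{\mathcal G_1,\dots,\mathcal G_k\}$ be a collection of ADMGs on $\mathcal V$. Following Yvernes et al. (2026), a query is *identifiable through graphs* (IG) if one functional of $P(\mathcal V)$ computes it in every SCM with diagram in $\mathcal C$. It is *identifiable by common derivation* (ICD) if one derivation on $\mathcal V$ identifies it and holds in every $\mathcal G_j$. It is *identifiable by common adjustment* (ICA) if one set satisfies the following criterion in every $\mathcal G_j$.

**Definition 1 (Adjustment Criterion; Shpitser et al., 2010; Perković et al., 2018).** A set $\mathbf Z$ satisfies the criterion relative to $(\mathbf X,\mathbf Y)$ if

1. it contains no descendant of a vertex outside $\mathbf X$ that lies on a proper directed path from $\mathbf X$ to $\mathbf Y$, and
2. it blocks every proper path from $\mathbf X$ to $\mathbf Y$ that is not directed.

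The corresponding *adjustment formula* is

$$P(\mathbf y\mid do(\mathbf x))=\sum_{\mathbf z}P(\mathbf y\mid\mathbf x,\mathbf z)P(\mathbf z).\tag{1}$$

## 3 Common Derivations with Hidden Variables

Adding hidden variables must not exclude any model of the original graphs. We therefore require the enlarged graphs to retain every causal influence and every possible common cause. A *clique* of an ADMG is a maximal set of at least two vertices pairwise joined by bidirected edges. A *route* is a directed path whose interior vertices are hidden.

**Definition 2 (Extension).** An extension of $\mathcal C$ consists of a finite set $\mathcal H$ of hidden variables and DAGs $\mathcal G_1^+,\dots,\mathcal G_k^+$ on $\mathcal V\cup\mathcal H$ such that, for every $j$:

1. for each edge $A\to B$ of $\mathcal G_j$, there is a route from $A$ to $B$ in $\mathcal G_j^+$;
2. for each clique $K$ of $\mathcal G_j$, some hidden vertex has a route in $\mathcal G_j^+$ to every member of $K$.

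A hidden variable may occupy different positions in different graphs. If $\mathcal G_j$ has no bidirected triangle, the conditions just say that the latent projection of $\mathcal G_j^+$ contains $\mathcal G_j$.

**Definition 3 (Identifiability by Common Derivation with Hidden Variables, ICH).** A query is ICH in $\mathcal C$ if, for some extension, one derivation holds in every $\mathcal G_j^+$ and transforms the query into a formula in $P(\mathcal V)$.

**Definition 4 (Canonical Extension).** The *subdivision* $\mathcal G_j^\circ$ replaces each edge $A\to B$ of $\mathcal G_j$ by $A\to M_{AB}\to B$, and replaces the bidirected edges by one common parent $U_K$ for each clique $K$. Let $\mathcal H_j$ be its set of new vertices, with $\mathcal H_1,\dots,\mathcal H_k$ disjoint. The *canonical extension* consists of the graphs $\mathcal G_j^*$ obtained from $\mathcal G_j^\circ$ by adding the other sets $\mathcal H_l$ as isolated vertices.

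**Proposition 1.** *ICD implies ICH. If the common rules of an extension entail $Q=\phi$, then $\phi$ is valid in every graph of $\mathcal C$. In particular, ICH implies IG.*

**Example 1.** Extend $X\leftarrow Z\to Y$ to $X\leftarrow Z\to H\to Y$, and add $H$ to $Z\leftarrow X\to Y$ as an isolated vertex. The following derivation holds in both graphs:

$$
\begin{aligned}
P(y\mid do(x))&=\sum_h P(y\mid do(x),h)\,P(h\mid do(x))\\
&=\sum_h P(y\mid x,h)\,P(h)&&(\mathcal R2,\ \mathcal R3)\\
&=\sum_z P(z)\sum_h P(y\mid x,h)\,P(h\mid z)\\
&=\sum_z P(z)\sum_h P(y\mid x,z,h)\,P(h\mid x,z)&&(\mathcal R1\text{ twice})\\
&=\sum_z P(z)\,P(y\mid x,z).
\end{aligned}\tag{2}
$$

Thus the counterexample of Yvernes et al. (2026) is ICH, although they show that it is not ICD.

## 4 The Power and the Limit of Hidden Variables

The new notion enters the hierarchy as follows:

$$
\left.\begin{array}{c}\mathrm{ICD}\\ \mathrm{ICA}\end{array}\right\}\Longrightarrow\mathrm{ICH}\Longrightarrow\text{common formula}\Longrightarrow\mathrm{IG}.
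$$

No implication into or out of ICH can be reversed. This follows from Example 1, from any single graph where the effect is identifiable but not by adjustment, and from Theorem 3.

### 4.1 One Derivation Instead of Factorially Many

**Proposition 2 (ICA $\Rightarrow$ ICH).** *If $\mathbf Z$ satisfies the adjustment criterion relative to $(\mathbf X,\mathbf Y)$ in every graph of $\mathcal C$, then derivation (2) holds throughout the canonical extension, for a suitable set $\mathbf H$ of hidden variables.*

Without hidden variables, the same formula needs a different proof for different graphs. Let $\mathrm{Fub}(n)$ be the number of ordered partitions of an $n$-element set into nonempty blocks.

**Theorem 1 (Number of Derivations of the Adjustment Formula).** *Let $\mathcal V\supseteq\{X,Y\}\cup\mathbf Z$, with $|\mathbf Z|=n\ge1$. Let $\mathcal A$ be the collection of all ADMGs on $\mathcal V$ in which $\mathbf Z$ satisfies the adjustment criterion relative to $(X,Y)$. The least number of derivations of (1) on $\mathcal V$ such that one of them holds in each graph of $\mathcal A$ is exactly $2\,\mathrm{Fub}(n)$.*

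*Proof Sketch.* One starts from the covariates that are not descendants of $X$ and adds the others in blocks. The blocks are alternately irrelevant to $Y$ and to $X$, which gives $2\,\mathrm{Fub}(n)$ patterns. For the lower bound we build one graph per pattern. For any two of these graphs, an explicit system satisfies their common rules and violates (1). See Appendix B. ∎

### 4.2 Orthogonal Products

We now describe the systems that common rules cannot exclude. Fix positive distributions $\mu_A$ for $A\in\mathcal V$. Write $\mu(\mathbf s)$ for their product over the observed variables in $\mathbf S$. Given a network $P_j$ on $\mathcal G_j^\circ$, let $L_A^j$ be the linear span of the functions

$$
\ell_A^j(a)=\frac{P_j(a\mid \mathrm{pa}(A))}{\mu_A(a)}\prod_{M\in\mathrm{Ch}(A)}P_j(m\mid a),
$$

as the hidden parents and children of $A$ range over their values. This space records how the $j$-th network uses the variable $A$.

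**Definition 5 (Orthogonal Product).** Networks $P_1,\dots,P_k$ on $\mathcal G_1^\circ,\dots,\mathcal G_k^\circ$ are *orthogonal* if

$$
\mathbb E_{\mu_A}\Big[\prod_j f_j\Big]=\prod_j\mathbb E_{\mu_A}[f_j]\qquad\text{for all }A\in\mathcal V\text{ and }f_j\in L_A^j.\tag{3}
$$

Their *orthogonal product* is the system on $\mathcal V$ given, for $\mathbf S=\mathcal V\setminus\mathbf D$, by

$$
P(\mathbf s\mid do(\mathbf d))=\mu(\mathbf s)^{1-k}\prod_jP_j(\mathbf s\mid do(\mathbf d)).\tag{4}
$$

Appendix C shows that (4) is normalized and remains true for every $\mathbf S\subseteq\mathcal V\setminus\mathbf D$. The construction generalizes the classical direct product used for conditional independence (Geiger & Pearl, 1993). There, each variable has $k$ independent coordinates and each model uses its own coordinate. Condition (3) asks only that certain mixed moments factorize.

**Theorem 2 (Exact Limit of Hidden Variables).** *For a system $P$ on $\mathcal V$, the following are equivalent.*

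1. *$P$ is an orthogonal product, for some choice of $\mu$.*
2. *For every extension of $\mathcal C$, $P$ is the restriction of a system satisfying the common rules of that extension.*
3. *$P$ is the restriction of a system satisfying the common rules of the canonical extension.*

*Consequently, $Q=\phi$ is entailed by the common rules of some extension if and only if it is entailed by those of the canonical extension, if and only if it holds in every orthogonal product.*

*Proof Sketch.* In any extension, the values of the $M_{AB}$ and $U_K$ can be transmitted along routes without enlarging the spaces $L_A^j$. Orthogonality then makes both sides of each rule factor over $j$. Conversely, in the canonical extension the sets $\mathcal H_j$ are independent given any observed variables, and Bayes' rule turns this into (3) and (4). See Appendix C. ∎

### 4.3 A Separation That Survives Hidden Variables

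Let $\mathcal N$ be the napkin graph (Pearl & Mackenzie, 2018), with edges $W\to Z\to X\to Y$, $W\leftrightarrow X$ and $W\leftrightarrow Y$. Let $\mathcal N'$ be the DAG $W\to Z\leftarrow X\to Y$.

**Theorem 3 (A Common Formula Does Not Imply ICH).** *The identity*

$$
P(y\mid do(x))=\frac{\sum_wP(y,x\mid z,w)P(w)}{\sum_wP(x\mid z,w)P(w)}\tag{5}
$$

*has a derivation in $\mathcal N$ and a derivation in $\mathcal N'$. Yet no extension of $\{\mathcal N,\mathcal N'\}$ has common rules that entail $P(y\mid do(x))=\phi$, for any formula $\phi$.*

*Proof Sketch.* Take $W\in\{-1,0,1\}$. One network uses $W$ through $w^2$ and the other through $w$. These functions are orthogonal but dependent. The effect is null in the orthogonal product, while an SCM for $\mathcal N$ with the same observational distribution has a nonnull effect. See Appendix D. ∎

**Corollary 1 (Separation without Confounding).** *The same conclusions hold for the query $P(y\mid do(z),x)$ and the right side of (5), with $\mathcal N$ replaced by the complete DAG ordered as $W,Z,X,Y$.*

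## 5 Discussion

### 5.1 Interpretation of the Results

A shared formula can lack a common derivation for two different reasons. In Example 1, the proof is missing a variable. If $H$ is counted as observed, a common derivation exists, and projecting $H$ out destroys it, although neither the query nor the formula mentions $H$. Proposition 2 shows that every failure of ICA $\Rightarrow$ ICD is of this kind. In Theorem 3, no variable is missing. The common rules can force two mechanisms to be orthogonal, but not independent, and the quotients in (5) detect the difference.

Two limits of scope should be noted. Theorem 1 counts derivations of the prescribed formula (1). If any formula is accepted, the $2^n$ backdoor derivations for subsets of $\mathbf Z$ already cover $\mathcal A$. Theorem 2 characterizes entailment, and we do not prove that every entailed identity can be reached by a prescribed list of probability manipulations. The other results of Section 4 are unaffected by this distinction, since their derivations are explicit and their lower bounds hold for entailment.

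### 5.2 When a Common Formula Is Enough

A *sum-product formula* is built from marginals of $P(\mathcal V)$ by products, quotients, and sums over values of variables. Both the sums and the third state of $W$ in Theorem 3 are necessary.

**Corollary 2.** *Let $\phi$ be a sum-product formula valid for $Q$ in every graph of $\mathcal C$. The common rules of the canonical extension entail $Q=\phi$ in each of the following cases:*

1. *$\phi$ is a quotient of products of marginals;*
2. *the observed variables are restricted to be binary.*

## 6 Conclusion

Hidden variables strictly enlarge the reach of common derivations, and they replace factorially many proofs of the adjustment formula by one. What the shared rules can entail is determined by orthogonal products, and this falls short of all common formulas already for two graphs on four vertices. A graphical test for the validity of a given formula in all orthogonal products remains open.

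## A Proofs of Section 3

Say that a system $R$ on $\mathcal V\cup\mathcal H$ is *carried by* spaces $(L_A)$ if, for every intervention $do(\mathbf d)$ and all values of the remaining hidden variables, the function $R(\cdot\mid do(\mathbf d))/\mu$ belongs to $\bigotimes_{A\in\mathcal V\setminus\mathbf D}L_A$.

**Lemma 1 (Routing).** *For any extension and any network $P_j$ on $\mathcal G_j^\circ$, there is a network $R_j$ on $\mathcal G_j^+$ that has the same restriction to $\mathcal V$ as $P_j$ and is carried by $(L_A^j)$.*

*Proof.* We may assume that no edge of $\mathcal G_j^+$ joins two observed vertices. Otherwise, subdivide these edges and sum out the new vertices afterwards, which preserves both conclusions.

Choose a route for each edge $A\to B$ of $\mathcal G_j$. For each clique $K$, choose a hidden source and a route from it to each member of $K$. Each hidden variable will be a tuple of *registers*, one for each chosen route containing it, drawn independently given its parents. The routes of one clique share their first register. A variable without registers has a single state.

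The first register of the route for $A\to B$ has the kernel of $M_{AB}$. The first register for $K$ has the law of $U_K$. Every later register copies its predecessor through the matrix $N=(1-\varepsilon)I+\varepsilon J$, where the rows of $J$ are uniform.

An observed variable $B$ has one incoming route for each of its parents $H_1,\dots,H_s$ in $\mathcal G_j^\circ$. Let route $i$ make $n_i$ copies, and let $r_i$ be the value of its last register. Set

$$
R_j(b\mid r_1,\dots,r_s)=\sum_{h_1,\dots,h_s}\ \prod_iN^{-n_i}(r_i,h_i)\ P_j(b\mid h_1,\dots,h_s).
$$

The rows of $N^{-1}$ sum to one, so this kernel is normalized. It is positive for small $\varepsilon>0$. Summing out the copies cancels the inverse matrices and recovers $P_j$, under every intervention on $\mathcal V$.

Now fix any intervention and all hidden values. The truncated factorization of $R_j$ is a constant times one function of each $A\in\mathcal V\setminus\mathbf D$. That function is a linear combination of kernels $P_j(a\mid\cdot)$, multiplied by the factors $P_j(m\mid a)$ of those first registers that are not intervened on. Omitting such a factor amounts to summing it over $m$. After division by $\mu_A$, the function therefore lies in $L_A^j$. ∎

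**Proof of Proposition 1.** The latent projection of $\mathcal G_j^*$ is $\mathcal G_j$, so the same rules on $\mathcal V$ hold in both. Hence ICD implies ICH.

Suppose that the common rules of an extension entail $Q=\phi$. By Lemma 1, the identity holds in every network on $\mathcal G_j^\circ$. An SCM with diagram $\mathcal G_j$ factorizes over $\mathcal G_j^\circ$ with nonnegative kernels: let $M_{AB}$ copy $A$, and store each shared exogenous variable in one $U_K$ whose clique contains its children. The SCM is thus a limit of networks. Its observational distribution is positive, and so are its interventional ones, because $P(\mathbf s\mid do(\mathbf d))\ge P(\mathbf s,\mathbf d)$. The identity passes to the limit by continuity. ∎

## B Proofs of Section 4.1

### B.1 Proof of Proposition 2

**Lemma 2.** *If $\mathbf Z$ satisfies the adjustment criterion, then every proper $\mathbf Z$-open walk from $\mathbf X$ to $\mathbf Y$ is directed.*

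*Proof.* Erasing the loops of an open walk gives an active path (Shpitser et al., 2010, Lemma 2). Here the path is proper and has the same first edge as the walk. By the criterion it is directed, so the walk begins with $X\to W$, where $W$ has no descendant in $\mathbf Z$. The first collider of the walk would be such a descendant. Hence the walk has no collider and is directed. ∎

Fix $j$ and work in $\mathcal G_j^\circ$. The criterion still holds there: ancestry among observed vertices is unchanged, and a path between observed vertices projects to a path of $\mathcal G_j$ with the same arrowheads at those vertices.

Let $\mathbf R\supseteq\mathbf Y$ be the set of observed vertices having a directed path to $\mathbf Y$ with no vertex in $\mathbf X\cup\mathbf Z$. Let $\mathbf N$ consist of the descendants of $\mathbf X$ in $\mathbf R$. Define $\mathbf H_j$ as *the set of hidden neighbours of $\mathbf R$ that are not descendants of $\mathbf X$*.

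We first show that $\mathbf N$ has no descendant in $\mathbf H_j\cup\mathbf Z\cup\mathbf X$. For $\mathbf H_j$ this is immediate. Each vertex of $\mathbf N$ lies on a proper directed path from $\mathbf X$ to $\mathbf Y$, which settles $\mathbf Z$. A descendant in $\mathbf X$ would then give a proper $\mathbf Z$-open walk $X\leftarrow\cdots\leftarrow N\to\cdots\to Y$, contrary to Lemma 2.

*(a) $\mathbf H_j\perp F_{\mathbf X}$.* This holds because $\mathbf H_j$ contains no descendant of $\mathbf X$.

*(b) $\mathbf Y\perp\mathbf Z\cup F_{\mathbf X}\mid\mathbf X,\mathbf H_j$.* Follow a supposed active path from $\mathbf Y$, and assume it has reached $B\in\mathbf R$. The next vertex is a hidden non-collider, so it is outside $\mathbf H_j$. It is therefore a mediator whose parent $A$ is a descendant of $\mathbf X$.

If $A=B$, then $B\in\mathbf N$. No descendant of $\mathbf N$ is an active collider, so the path stays directed and never reaches $\mathbf Z\cup F_{\mathbf X}$. Thus $A\ne B$, and the path continues to $A$. If $A\in\mathbf X$, it is blocked there. Otherwise $A$ lies on a proper directed path from $\mathbf X$ to $\mathbf Y$, so $A\notin\mathbf Z$ and $A\in\mathbf R$. By induction, the path never reaches its target.

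*(c) $\mathbf H_j\perp\mathbf X\mid\mathbf Z$.* Suppose there is a $\mathbf Z$-open walk from $\mathbf X$ to $H\in\mathbf H_j$. We may take it proper. Let $B\in\mathbf R$ be a neighbour of $H$. If the last edge is $B\to H$, remove it. Otherwise append the edge between $H$ and $B$. Then $H$ is a non-collider, since it has at most one parent. Continue from $B$ to $\mathbf Y$ along a directed path avoiding $\mathbf X\cup\mathbf Z$. The resulting walk is proper and $\mathbf Z$-open, hence directed. So $H$ is a descendant of $\mathbf X$, a contradiction.

Let $\mathbf H=\bigcup_j\mathbf H_j$. In $\mathcal G_j^*$ the vertices of $\mathbf H\setminus\mathbf H_j$ are isolated, so (a)–(c) hold for $\mathbf H$ in every graph. These statements justify the four rules in (2). ∎

### B.2 Proof of Theorem 1: Upper Bound

A *pattern* is an ordered partition $\tau=(\mathbf Z_0,\dots,\mathbf Z_r)$ of $\mathbf Z$ in which only $\mathbf Z_0$ may be empty. There are $\mathrm{Fub}(n)$ patterns with $\mathbf Z_0$ empty, and as many with $\mathbf Z_0$ nonempty.

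The derivation $D_\tau$ first applies backdoor adjustment for $\mathbf Z_0$, as in the first two lines of (2). It then adds the blocks in order. With $\mathbf T=\mathbf Z_i$ and $\mathbf C$ the union of the earlier blocks, it rewrites $\sum_{\mathbf c}P(y\mid x,\mathbf c)P(\mathbf c)$ as

$$
\sum_{\mathbf c,\mathbf t}P(y\mid x,\mathbf c)P(\mathbf c,\mathbf t)\quad(i\text{ odd}),\qquad
\sum_{\mathbf c,\mathbf t}P(y\mid x,\mathbf c,\mathbf t)P(\mathbf t\mid x,\mathbf c)P(\mathbf c)\quad(i\text{ even}).
$$

One use of $\mathcal R1$ then gives adjustment for $\mathbf C\cup\mathbf T$. It requires $\mathbf T\perp Y\mid X,\mathbf C$ for odd $i$, and $\mathbf T\perp X\mid\mathbf C$ for even $i$.

Fix a graph in $\mathcal A$. Let $\mathbf Z_0$ be the non-descendants of $X$ in $\mathbf Z$. List the other covariates as $W_1,\dots,W_m$ in topological order, and put $\mathbf C_i=\mathbf Z_0\cup\{W_1,\dots,W_i\}$. Then $W_i$ has no descendant in $\mathbf C_{i-1}\cup\{X,Y\}$, where the criterion excludes $Y$. Consequently:

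> $(*)$ A walk that ends at $X$ or $Y$ and is open given a subset of $\mathbf C_{i-1}\cup\{X\}$ cannot leave $W_i$ along an outgoing directed edge.

By $(*)$, a $\mathbf C_{i-1}$-open walk between $X$ and $Y$ avoids $W_i$, so it is also $\mathbf C_i$-open. Lemma 2 therefore gives:

> $(**)$ For each $i\ge0$, every proper $\mathbf C_i$-open walk from $X$ to $Y$ is directed.

The case $i=0$ justifies the backdoor step, as in Theorem 5 of Shpitser et al. (2010).

We claim that, for each $i\ge1$, either $W_i\perp Y\mid X,\mathbf C_{i-1}$ or $W_i\perp X\mid\mathbf C_{i-1}$. Otherwise, take shortest walks $\alpha$ from $X$ to $W_i$ and $\beta$ from $W_i$ to $Y$, open given the respective conditioning sets. By $(*)$, both have an arrowhead at $W_i$. If $\beta$ visits $X$, it does so as a collider, and its part after the last visit contradicts $(**)$. If not, $\alpha\beta$ is a proper $\mathbf C_i$-open walk with a collider, which also contradicts $(**)$.

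Label $W_i$ *odd* if the first separation holds, and *even* otherwise. A directed path from $X$ to $W_1$ avoids $\mathbf Z_0$, so $W_1$ is odd. Let $\mathbf Z_1,\dots,\mathbf Z_r$ be the maximal runs of equal labels. The contraction property of d-separation gives the required separation for each block. Thus $D_\tau$ holds in the graph. ∎

### B.3 Proof of Theorem 1: Lower Bound

The *trace* of a rule on a vertex set is obtained by intersecting $\mathbf S,\mathbf T,\mathbf C,\mathbf D$ with that set. A rule is *elementary* if $\mathbf S=\{S\}$ and $\mathbf T=\{T\}$ are singletons.

**Lemma 3.** *(a) If a rule holds in a graph, its trace holds in the induced subgraph. (b) A system satisfying the elementary common rules of a collection satisfies all its common rules.*

*Proof.* An active path violating the trace is also active in the full graph, which proves (a). For (b), split $\mathbf S$ by the chain rule, using decomposition and weak union. Then move the elements of $\mathbf T$ one at a time. For $\mathcal R1$ this is again justified by decomposition and weak union, and for $\mathcal R2$ and $\mathcal R3$ by decomposition and (a). The resulting elementary rules do not depend on the graph. ∎

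**The graphs.** Given a pattern $\tau$, call a covariate odd or even according to the index of its block. Let $\mathcal G_\tau$ have the following edges:

- $X\to Y$;
- $X\to A$ for each odd $A$, and $B\leftrightarrow Y$ for each even $B$;
- between each odd and each even covariate, a directed edge from the earlier to the later.

The vertex $Y$ has no children, and $X$ is its only parent. Any path from $X$ to $Y$ other than $X\to Y$ contains a directed edge between covariates, whose tail blocks it given $\mathbf Z$. Hence $\mathcal G_\tau\in\mathcal A$.

We show that, for $\tau\ne\tau'$, the common rules of $\mathcal G_\tau$ and $\mathcal G_{\tau'}$ do not entail (1). A pattern is determined by the parities and the order of each odd–even pair. Indeed, $\mathbf Z_0$ consists of the even covariates preceding all odd ones, $\mathbf Z_1$ of the odd ones preceding all remaining even ones, and so on. So the two graphs have one of the following pairs of induced subgraphs.

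- **Case I.** On $\{X,Y,A\}$, the graphs $A\leftarrow X\to Y$ and $X\to Y\leftrightarrow A$.
- **Case II.** On $\{X,Y,A,B\}$, both contain $A\leftarrow X\to Y\leftrightarrow B$. One also has $A\to B$, and the other has $B\to A$.

By Lemma 3, it suffices to find a system on these few variables that satisfies the elementary common rules and violates (1). All other variables can be taken uniform, independent and without effect.

**The systems.** All variables take values $\pm1$. Under $do(\mathbf d)$, the density with respect to the uniform distribution is

$$
\begin{aligned}
\text{I:}\quad&\big(1+\tfrac12xa\big)^{[A\notin\mathbf D]}\ \big(1+\tfrac13y(a-\tfrac12x)\big)^{[A,Y\notin\mathbf D]},\\
\text{II:}\quad&\big(1+\tfrac12xa\big)^{[A\notin\mathbf D]}\ \big(1+\tfrac12ab\big)^{[A,B\notin\mathbf D]}\ \big(1+\tfrac12yb(\tfrac12a-x)\big)^{[B,Y\notin\mathbf D]}.
\end{aligned}
$$

An exponent is $1$ if none of the listed variables is in $\mathbf D$, and $0$ otherwise. Both systems are positive and have three properties.

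- **(P1)** Conditioning on $X$ equals intervening on $X$. So $\mathcal R2$ is satisfied whenever $T=X$.
- **(P2)** Summing out $Y$ equals intervening on $Y$. So $\mathcal R3$ is satisfied whenever $T=Y$.
- **(P3)** Under every intervention, $\{X,Y\}\setminus\mathbf D$ is jointly uniform.

Properties (P1) and (P2) follow by averaging over $y$, then $b$, then $a$. Property (P3) needs a computation only when all factors are present. In Case I, the average over $a$ of $(1+\frac12xa)(a-\frac12x)$ is zero. In Case II, averaging over $b$ gives $(1+\frac12xa)\big(1+\frac14y(\frac12-xa)\big)$, whose average over $a$ is $1$.

By (P3), $P(y\mid do(x))=\frac12$. The right side of (1) equals $\frac12(1-\frac16xy)$ in Case I and $\frac12(1+\frac18y)$ in Case II. So (1) fails in both systems.

**Common rules in Case I.** Every pair is adjacent in one of the graphs, so no $\mathcal R1$ is common. For $T\in\{A,Y\}$ and any $S$, one graph has an edge between $S$ and $T$ with an arrowhead at $T$, which excludes $\mathcal R2$. For $T=X$ and any $S$, one graph contains $X\to S$, which excludes $\mathcal R3$. Rule $\mathcal R3$ with $T=A$ follows from (P3). Properties (P1) and (P2) cover the rest.

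**Common rules in Case II.** If $A\in\mathbf D$, both graphs reduce to $X\to Y\leftrightarrow B$. Under $do(a)$, the system is an SCM for this graph, in which $B$ copies a uniform exogenous sign that also enters $Y$. If $B\in\mathbf D$, both graphs reduce to $A\leftarrow X\to Y$, and the system under $do(b)$ is a network on it. In both situations, the common rules are satisfied by soundness of do-calculus.

Now let $\mathbf D\subseteq\{X,Y\}$. Each of the following paths occurs in one of the two graphs:

$$
\pi_1:X\to A\to B,\qquad \pi_2:X\to A\leftarrow B,\qquad \pi_3:A\leftarrow B\leftrightarrow Y,\qquad \pi_4:A\to B\leftrightarrow Y.
$$

For any conditioning set, one of $\pi_1,\pi_2$ is active, and so is one of $\pi_3,\pi_4$. We list the rules not covered by (P1) or (P2).

- *$\mathcal R1$.* The only nonadjacent pairs are $\{X,B\}$ and $\{A,Y\}$, and these paths connect them. No such rule is common.
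- *$\mathcal R2$ with $T=Y$.* An edge into $Y$ excludes $S\in\{X,B\}$, and $\pi_3$ or $\pi_4$ excludes $S=A$.
- *$\mathcal R2$ with $T=A$.* Edges into $A$ force $S=Y$. Then $\pi_3$ forces $B\in\mathbf C$, and $A\leftarrow X\to Y$ forces $X\in\mathbf C\cup\mathbf D$. By (P1), the rule is $P(y\mid do(a),x,b)=P(y\mid a,x,b)$. Both sides equal half the third factor.
- *$\mathcal R2$ with $T=B$.* Edges into $B$ force $S=X$. Then $\pi_1$ forces $A\in\mathbf C$, and $B\leftrightarrow Y\leftarrow X$ forces $Y\notin\mathbf C$. By (P2), the rule is $P(x\mid do(b),a)=P(x\mid b,a)$. Both sides equal half the first factor.
- *$\mathcal R3$ with $T=X$.* An edge out of $X$ excludes $S\in\{A,Y\}$, and $\pi_1$ or $\pi_2$ excludes $S=B$.
- *$\mathcal R3$ with $T=A$.* The edge $A\to B$ excludes $S=B$. If $B\in\mathbf C$, then $F_A\to A\leftarrow X$ and $F_A\to A\to B\leftrightarrow Y$ are active in that graph. So $B\notin\mathbf C$, and (P3) applies.
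- *$\mathcal R3$ with $T=B$.* The edge $B\to A$ excludes $S=A$. If $A\in\mathbf C$, then $F_B\to B\to A\leftarrow X$ and $F_B\to B\leftrightarrow Y$ are active in that graph. So $A\notin\mathbf C$, and (P3) applies.

A derivation of (1) therefore holds in at most one of the $2\,\mathrm{Fub}(n)$ graphs $\mathcal G_\tau$. ∎

## C Proof of Theorem 2

**(1) $\Rightarrow$ (2).** Fix an extension, and let $R_j$ be the network that Lemma 1 builds from $P_j$. Give each hidden variable $k$ coordinates, the $j$-th ranging over its state space in $R_j$. For a valuation $\mathbf s$, let $\mathbf s^j$ keep the observed values and the $j$-th hidden coordinates. When $\mathbf S$ is the complement of $\mathbf D$ in $\mathcal V\cup\mathcal H$, define

$$
R(\mathbf s\mid do(\mathbf d))=\mu(\mathbf s)\prod_j\frac{R_j(\mathbf s^j\mid do(\mathbf d^j))}{\mu(\mathbf s)}.\tag{6}
$$

We claim that (6) then holds for every marginal. First sum out the unwanted observed variables, with all hidden values fixed. The $j$-th quotient lies in $\bigotimes_AL_A^j$, so by (3) and multilinearity the sum factors over $j$. Next sum out the unwanted hidden variables. This sum factors because the coordinates are separate.

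Taking $\mathbf S=\emptyset$ shows that $R$ is normalized. Its restriction to $\mathcal V$ is $P$, and (4) holds for all marginals. Dividing two instances of (6) gives

$$
R(\mathbf s\mid do(\mathbf d),\mathbf c)=\mu(\mathbf s)^{1-k}\prod_jR_j(\mathbf s^j\mid do(\mathbf d^j),\mathbf c^j).\tag{7}
$$

A common rule is satisfied by every $R_j$, and its two sides have the same $\mathbf s$. By (7), it is satisfied by $R$.

**(2) $\Rightarrow$ (3)** is immediate.

**(3) $\Rightarrow$ (1).** Write $P$ also for the extended system. Let $\mathbf I_A^j$ and $\mathbf O_A^j$ be the parents and children of $A$ in $\mathcal G_j^\circ$, and let $\mathbf I_A$ and $\mathbf O_A$ be their unions over $j$. Set $\mu_A(a)=P(a)$. Let $P_j$ be the network with kernels $P(a\mid\mathbf i_A^j)$, $P(m\mid a)$ and $P(u_K)$.

*Step 1: the sets $\mathcal H_j$ are independent.* In each graph, all but one of these sets consist of isolated vertices. By common instances of $\mathcal R1$, they are therefore mutually independent under any intervention on $\mathcal V$ and given any observed variables.

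*Step 2: orthogonality.* Bayes' rule and Step 1 give

$$
P(a\mid\mathbf i_A)=\mu_A(a)\prod_j\frac{P(\mathbf i_A^j\mid a)}{P(\mathbf i_A^j)}=\mu_A(a)\prod_j\frac{P(a\mid\mathbf i_A^j)}{\mu_A(a)}.
$$

In every graph, $A$ separates each $M\in\mathbf O_A$ from the rest of $\mathbf I_A\cup\mathbf O_A$. Hence $P(\mathbf o_A\mid a,\mathbf i_A)=\prod_MP(m\mid a)$, and

$$
P(a,\mathbf o_A\mid\mathbf i_A)=\mu_A(a)\prod_j\ell_A^j(a),\qquad P(a,\mathbf o_A^j\mid\mathbf i_A^j)=\mu_A(a)\,\ell_A^j(a).\tag{8}
$$

Step 1 also gives $P(\mathbf o_A\mid\mathbf i_A)=\prod_jP(\mathbf o_A^j\mid\mathbf i_A^j)$. Summing (8) over $a$ thus proves (3) for the spanning functions, and multilinearity proves it in general.

*Step 3: the observed variables given the hidden ones.* Fix $\mathbf D\subseteq\mathcal V$ and put $\mathbf S=\mathcal V\setminus\mathbf D$. The children of $A\in\mathbf S$ have no other parent in any $\mathcal G_j^*$. So $\mathbf I_A\cup\mathbf O_A$ separates $A$ from all other variables and from $F_{\mathbf D}$ in every graph. Rules $\mathcal R1$ and $\mathcal R3$, together with (8), yield

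$$
P(\mathbf s\mid do(\mathbf d),\mathbf h)=\prod_{A\in\mathbf S}P(a\mid\mathbf i_A,\mathbf o_A)=\mu(\mathbf s)\prod_j\prod_{A\in\mathbf S}\frac{\ell_A^j(a)}{\mathbb E_{\mu_A}[\ell_A^j]},\tag{9}
$$

where $\mathbf h=(\mathbf h_1,\dots,\mathbf h_k)$ is a valuation of all hidden variables.

*Step 4: the law of $\mathcal H_j$.* Expand $P(\mathbf h_j\mid do(\mathbf d))$ by the chain rule. List the $U_K$ first, and then the blocks $\mathbf O_A^j$ in a topological order of $\mathcal G_j$. In $\mathcal G_j^*$, each block is preceded only by non-descendants, and $\mathbf I_A^j$ precedes $\mathbf O_A^j$. Rules $\mathcal R1$ and $\mathcal R3$ reduce the factors as follows:

- the factor of $U_K$ becomes $P(u_K)$;
- for $A\in\mathbf S$, the factor of $\mathbf O_A^j$ becomes $P(\mathbf o_A^j\mid\mathbf i_A^j)=\mathbb E_{\mu_A}[\ell_A^j]$;
- for $A\in\mathbf D$, it becomes $P(\mathbf o_A^j\mid do(a))$, which equals $P(\mathbf o_A^j\mid a)$ by $\mathcal R2$.

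These rules also hold in the other graphs, where their outcome variables are isolated. Hence

$$
P(\mathbf h_j\mid do(\mathbf d))=\prod_KP(u_K)\prod_{A\in\mathbf S}\mathbb E_{\mu_A}[\ell_A^j]\prod_{A\in\mathbf D}\ \prod_{M\in\mathbf O_A^j}P(m\mid a).\tag{10}
$$

By Step 1, the joint law is (9) times the product of (10) over $j$. The expectations cancel, leaving

$$
P(\mathbf s,\mathbf h\mid do(\mathbf d))=\mu(\mathbf s)^{1-k}\prod_jP_j(\mathbf s,\mathbf h_j\mid do(\mathbf d)).
$$

Summing over $\mathbf h$ gives (4).

**The final assertion.** An identity entailed in some extension holds in all orthogonal products, by (1) $\Rightarrow$ (2). An identity holding in all orthogonal products is entailed in the canonical extension, by (3) $\Rightarrow$ (1). ∎

## D Proofs of Section 4.3

**Proof of Theorem 3.** In $\mathcal N$, rules $\mathcal R3$ and $\mathcal R2$ give $P(y\mid do(x))=P(y\mid do(z),x)$. Backdoor adjustment for $W$, applied to $P(y,x\mid do(z))$ and $P(x\mid do(z))$, then gives (5). In $\mathcal N'$, rule $\mathcal R2$ gives $P(y\mid do(x))=P(y\mid x)$. Rule $\mathcal R1$ gives $P(y,x\mid z,w)=P(y\mid x)P(x\mid z,w)$, so the right side of (5) is also $P(y\mid x)$.

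*An orthogonal product.* Let $W$ take values in $\{-1,0,1\}$, let $Z,X,Y$ take values $\pm1$, and let $\mu$ be uniform. Fix $0<t<\frac12$ and put $f(w)=3w^2-2$. Hidden variables not mentioned below have a single state.

In the network $P_1$ on $\mathcal N^\circ$, the variables $Z$, $X$ and $U=U_{\{W,Y\}}$ are uniform signs, and

$$
P_1(w\mid u)=\tfrac13\big(1+tuf(w)\big),\qquad P_1(y\mid u)=\tfrac12(1+tuy).
$$

In the network $P_2$ on $(\mathcal N')^\circ$, the variables $W,X,Y$ are uniform. The mediators $M=M_{WZ}$ and $M'=M_{XZ}$ are signs, and

$$
P_2(m\mid w)=\tfrac12(1+tmw),\quad P_2(m'\mid x)=\tfrac12(1+tm'x),\quad P_2(z\mid m,m')=\tfrac12\big(1+tzm(1+m')\big).
$$

Here $L_W^1=\mathrm{span}(1,f)$ and $L_W^2=\mathrm{span}(1,w)$. The functions $f$, $w$ and $wf$ have mean zero, so (3) holds at $W$. At each other vertex, one of the two spaces consists of constants. The orthogonal product satisfies

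$$
P(w,z,x,y)=\tfrac1{24}\big(1+t^2yf(w)\big)\big(1+t^2zw(1+tx)\big),\qquad P(y\mid do(x))=\tfrac12.\tag{11}
$$

*An SCM with the same observational distribution.* Put $g(s)=t^2s/(1+t^2s)$. The distribution in (11) factors as $\frac13P(z\mid w)\,\kappa(x\mid z,w)\,\lambda(y\mid w)$, where

$$
P(z\mid w)=\tfrac12(1+t^2zw),\qquad \kappa(x\mid z,w)=\tfrac12\big(1+tx\,g(zw)\big),\qquad \lambda(y\mid w)=\tfrac12\big(1+t^2yf(w)\big).
$$

Since $g(0)=0$ and $f(\pm1)=1$, the averages over $w$ of $g(zw)$ and of $f(w)g(zw)$ both equal $\gamma=-\frac{2t^4}{3(1-t^4)}$. Hence, for both values of $z$,

$$
\rho(x,y):=\tfrac13\sum_w\kappa(x\mid z,w)\lambda(y\mid w)=\tfrac14\big(1+\gamma tx+\gamma t^3xy\big).
$$

In particular, $\rho(y\mid x)\ne\frac12$.

Introduce response vectors $\xi=(\xi_z)_{z=\pm1}$ and $\eta=(\eta_x)_{x=\pm1}$ with entries $\pm1$. Define

$$
q_0(w,\xi,\eta)=\tfrac13\prod_z\kappa(\xi_z\mid z,w)\prod_x\lambda(\eta_x\mid w),\qquad q_1(\xi,\eta)=\prod_z\rho(\xi_z)\prod_x\rho(\eta_x\mid x),
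$$

where $\rho(\xi_z)$ is the $X$-marginal of $\rho$. Then set

$$
q(w,\xi,\eta)=q_0(w,\xi,\eta)+\tfrac13\Big(q_1(\xi,\eta)-\sum_{w'}q_0(w',\xi,\eta)\Big).
$$

As $t\to0$, $q$ tends to the constant $\frac1{48}$, so we may fix $t>0$ with $q>0$. The $(\xi,\eta)$-marginal of $q$ is $q_1$, under which $\xi$ and $\eta$ are independent. Both terms in the parentheses give mass $\rho(x,y)$ to the event $\{\xi_z=x,\ \eta_x=y\}$. Therefore

$$
q(w,\ \xi_z=x,\ \eta_x=y)=\tfrac13\,\kappa(x\mid z,w)\,\lambda(y\mid w).\tag{12}
$$

Take $\xi$ and $\eta$ as exogenous variables with law $q_1$. Draw $W$ from $q(w\mid\xi,\eta)$ and $Z$ from $P(z\mid w)$, and set $X=\xi_Z$ and $Y=\eta_X$. This SCM has diagram $\mathcal N$. By (12), its observational distribution is the one in (11). Its value of $P(y\mid do(x))$ is $\rho(y\mid x)$.

*Contradiction.* Suppose the common rules of some extension entail $P(y\mid do(x))=\phi$. At the distribution (11), Theorem 2 gives $\phi=\frac12$, whereas Proposition 1 gives $\phi=\rho(y\mid x)\neq\frac12$. ∎

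**Proof of Corollary 1.** In the complete DAG, the right side of (5) equals $P(y\mid do(z),x)$ by backdoor adjustment for $W$. In $\mathcal N'$, both reduce to $P(y\mid x)$.

In $P_1$, make $W$ uniform and replace $U$ by the mediator $M_{WY}$, with kernels $P_1(m\mid w)=\frac12(1+tmf(w))$ and $P_1(y\mid m)=\frac12(1+tmy)$. The spaces $L_A^1$ and the observational distribution (11) are unchanged. By (7), the query equals $\frac12$ in the orthogonal product. The distribution (11) also factorizes over the complete DAG, and in the resulting SCM the query equals $\rho(y\mid x)$. Conclude as above. ∎

## E Proof of Corollary 2

Let $P$ be the restriction to $\mathcal V$ of a system satisfying the canonical common rules. Take $\mu,P_1,\dots,P_k$ as constructed in Appendix C. Each $P_j$ is induced by an SCM for $\mathcal G_j$, and so is $\mu$, with mechanisms that ignore their parents. Validity of $\phi$ gives $\phi(P_j)=P_j(\mathbf y\mid do(\mathbf x),\mathbf z)$ and $\phi(\mu)=\mu(\mathbf y)$. By (7), it suffices to prove

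$$
\phi(P)\,\phi(\mu)^{k-1}=\prod_j\phi(P_j).\tag{13}
$$

In the first case, (13) holds for each marginal by (4), and it is preserved by products and quotients.

In the second case, note that each $L_A^j$ contains the constant $1$. To see this, multiply the second identity of (8) by $P(\mathbf i_A^j)$ and sum over the hidden values. For binary $A$, the centered functions form a line, spanned by some $e$ with $\mathbb E_{\mu_A}[e^2]>0$. By (3), at most one space $L_A^j$ contains $e$. We can therefore partition $\mathcal V$ into blocks $\mathcal V_1,\dots,\mathcal V_k$ such that $P_j(\mathbf v)/\mu(\mathbf v)$ depends only on block $j$.

Then $P$, $\mu$ and each $P_j$ are products over these blocks. Moreover, $P_j$ agrees with $P$ on block $j$ and with $\mu$ elsewhere. By induction on its construction, a sum-product formula evaluated at such a distribution factors as $\prod_l\psi_l$, where $\psi_l$ depends only on the law and the values of block $l$. Both sides of (13) thus equal $\prod_l\psi_l(P)\,\psi_l(\mu)^{k-1}$. ∎
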